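\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sol}{\operatorname{Sol}}
\newcommand{\End}{\operatorname{End}}
\newcommand{\pf}{\noindent{\bf Proof}\ }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\title{All Solutions of the Yang-Baxter-like Matrix Equation for Nonderogatory Matrices, and the Nonexistence of Rational Formulas in General}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the set of all complex solutions of the Yang-Baxter-like matrix equation $AXA=XAX$. Up to similarity, every pair $(A,X)$ satisfying the equation is obtained from a standard pair by means of one matrix that commutes and one matrix that anti-commutes with $AXA$. From this we prove that if $A$ is nonderogatory, singular or not, then all solutions are given by finitely many rational formulas in free parameters. The conclusion can fail as soon as two Jordan blocks per eigenvalue are allowed. If $m\ge2$ and $A$ consists of two Jordan blocks of size $2m$ for each of the eigenvalues $1$ and $-1$, then a component of the solution set maps dominantly onto a curve of genus at least $(m-2)^2+1$, and not even countably many rational formulas give all solutions.
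\end{abstract}

\section{Introduction}

For a given $n\times n$ complex matrix $A$, the {\em Yang-Baxter-like matrix equation}
\begin{equation}\label{yb}
AXA=XAX
\end{equation}
is the matrix form of the braid relation that underlies the work of Yang \cite{yang} and Baxter \cite{baxter}. The central problem about it is to describe the set $\Sol(A)$ of all its solutions $X$.

For general $A$, progress has come from imposing a second equation. Commuting solutions are treated in \cite{dd,swj}. Abdalrahman, Zhu, Ding and Huang \cite{azdh} solved the homogeneous Sylvester equation in Jordan coordinates and used it to reduce the search for anti-commuting solutions to the nilpotent part of $A$. They point out that finding all of $\Sol(A)$ for general $A$ remains open.

Without a second equation, results have been confined to special $A$. They include matrices of rank one or two \cite{tian,zcd}, matrices with one or two Jordan blocks \cite{ma}, and, recently, matrices with $A^k=tA^2$ \cite{ddd}. A pair of nonsingular matrices satisfying (\ref{yb}) is a representation of the braid group $B_3$. Tuba and Wenzl \cite{tw} classified the irreducible ones for $n\le5$. Le Bruyn \cite{lb} rationally parametrized dense families of irreducible ones for every $n$, but there the eigenvalues of $A$ are not prescribed.

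An explicit solution of (\ref{yb}) is usually a finite list of matrices whose entries are rational functions of free parameters. We make this precise. A {\em rational family} is a set $\varphi(O)$, where $O$ is a Zariski open subset of some $\CC^d$ and $\varphi$ is a rational map that is regular on $O$. A set is {\em parametrizable} if it is a finite union of rational families. We stress that every point of the set must be attained, and not only a dense subset.

We ask whether $\Sol(A)$ is parametrizable, and obtain two main results. Theorem \ref{main1} says that it is for every {\em nonderogatory} $A$, that is, whenever each eigenvalue has only one Jordan block. Such matrices form a dense open set in every size, and include all matrices with distinct eigenvalues and all companion matrices. Theorem \ref{main2} says that it is not for
\begin{equation}\label{Am}
A_m=\diag[J_{2m}(1),J_{2m}(1),J_{2m}(-1),J_{2m}(-1)],\qquad m\ge2,
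\end{equation}
where $J_s(\lambda)$ is the $s\times s$ Jordan block with eigenvalue $\lambda$. Thus the general problem has no answer in the usual form, and ``one Jordan block'' cannot be replaced by ``at most two'' in the first result.

The starting point is that anti-commutation governs all solutions, provided it is taken with respect to $AXA$ instead of $A$. This is the normal form of Theorem \ref{normal}, whose parameters solve the linear equations studied in \cite{azdh}. It then remains to prescribe the characteristic polynomial of $A$. For this we use an elimination due to Deodhar \cite{deo}, applied here to singular matrices as well. Mellit \cite{mel} used such an elimination to obtain cell decompositions for character varieties with generic semisimple classes, one of which has distinct eigenvalues, and our Proposition \ref{propA} follows his idea.

Section 2 collects the tools. Section 3 gives the normal form and solves the equation for nonderogatory matrices, and Section 4 treats the matrices $A_m$. Section 5 contains three examples, and Section 6 lists what remains open.

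\section{Preliminary Results}

We write $\chi(P)$ for the characteristic polynomial of $P$. The words open and closed refer to the Zariski topology, and the empty set counts as parametrizable.

\begin{lemma}\label{closure}
Finite unions, finite products, open subsets and images under regular maps of parametrizable sets are parametrizable. If $\mathcal S$ is parametrizable and $L(p)$ is a polynomial matrix of constant rank on $\mathcal S$, then $\{(p,v):p\in\mathcal S,\ L(p)v=0\}$ is parametrizable.
\end{lemma}

\pf The first assertion follows from the definition. For the second, let $r$ be the rank. Cover $\mathcal S$ by the open subsets on which a given $r\times r$ minor is nonzero, and apply Cramer's rule on each. \epf

For a square matrix $N$, let $\mathcal E(N)$ be the algebra, under componentwise operations, of all pairs $(P,Q)$ with
\begin{equation}\label{PQ}
PN=NQ,\qquad QN=NP.
\end{equation}
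With $P=S+T$ and $Q=S-T$, these equations say that $SN=NS$ and $TN=-NT$. The solutions $S$ are classical, and the solutions $T$ are listed in \cite[Theorem 2.6]{azdh}; see also \cite{cw}.

Let $N$ be nilpotent. Put $K_s=\ker N^s$ and $M_s=K_s/(K_{s-1}+NK_{s+1})$. The dimension of $M_s$ is the number of Jordan blocks of $N$ of size $s$.

\begin{lemma}\label{levi}
Let $N$ be nilpotent. Each $(P,Q)\in\mathcal E(N)$ induces maps $p_s,q_s$ on $M_s$. This defines a surjective algebra homomorphism $\mathcal E(N)\to\prod_s\End(M_s)^2$, and
\[
\chi(P)=\prod_s\chi(p_s)^{\lceil s/2\rceil}\chi(q_s)^{\lfloor s/2\rfloor}.
\]
Likewise, $P\mapsto(p_s)$ maps the algebra of matrices commuting with $N$ onto $\prod_s\End(M_s)$, and for such matrices $\chi(P)=\prod_s\chi(p_s)^s$.
\end{lemma}

\pf We have $PN^j=N^jP$ for even $j$ and $PN^j=N^jQ$ for odd $j$, and the same with $P$ and $Q$ exchanged. So $P$ and $Q$ preserve all the spaces $N^jK_i$. The map $N^j$ embeds $K_{i+j}/K_{i+j-1}$ into $K_i/K_{i-1}$. The images, for $j=0,1,\dots$, filter $K_i/K_{i-1}$ with successive quotients $M_{i+j}$, on which $P$ acts as $p_{i+j}$ for even $j$ and as $q_{i+j}$ for odd $j$. This gives the formula.

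For surjectivity, use a Jordan basis to write the space as $\bigoplus_{0\le j<s}N^jW_s$ with $W_s\cong M_s$. For $w\in W_s$ define $PN^jw=N^jp_sw$ and $QN^jw=N^jq_sw$ if $j$ is even, and exchange $p_s$ and $q_s$ if $j$ is odd. The last assertion is the case $P=Q$. \epf

A matrix is {\em monomial} if each row and each column has at most one nonzero entry. Two pairs of the form $(a,x)$ and $(paq^{-1},qxp^{-1})$ are {\em contragrediently equivalent}. We need the nilpotent case of their classification \cite{hm}.

\medskip
\noindent{\bf (C)} Let $a:V'\to V$ and $x:V\to V'$ be linear maps with $ax$ nilpotent. Then $V$ and $V'$ have bases whose union splits into chains $v_1\mapsto v_2\mapsto\dots\mapsto v_k\mapsto0$, in which $a$ and $x$ are applied alternately. The numbers of chains of each length that start in each of the two spaces form a complete invariant of the equivalence class. They are determined by the ranks of the alternating products $a,x,xa,ax,axa,xax,\dots$.
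\medskip

In the rest of this section all matrices have the same size. Let $U$ be the group of upper triangular matrices with unit diagonal, and let $s_i$ be the permutation matrix exchanging $i$ and $i+1$. We use the following standard facts on the Bruhat decomposition; see \cite{spr}, and \cite{ren} for singular matrices.

\medskip
\noindent{\bf (B)} Every matrix lies in $U\mu U$ for a unique monomial matrix $\mu$. If $\nu$ is nonsingular and monomial, then $(u,u')\mapsto u\nu u'$ is an isomorphism of varieties from $(U\cap\nu U^{\mathsf T}\nu^{-1})\times U$ onto $U\nu U$. If $\nu=s_{i_1}\cdots s_{i_r}t$ with $t$ diagonal and $r$ minimal, then $U\nu U=(Us_{i_1}U)\cdots(Us_{i_r}U)(UtU)$.
\medskip

Consider the sets $U\Theta U$, where $\Theta$ consists of all monomial matrices with given nonzero positions, some of the nonzero entries being prescribed and the others arbitrary. We call a finite union of such sets a {\em Bruhat set}. Bruhat sets are parametrizable. By (B), the following are Bruhat sets:
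\begin{itemize}
\item any set that is stable under left and right multiplication by nonsingular upper triangular matrices;
\item the set $\mathcal T_f$ of upper triangular matrices whose diagonal lists the roots of a monic polynomial $f$ in a fixed order. In particular, $U$ is a Bruhat set.
\end{itemize}
A matrix has characteristic polynomial $f$ if and only if it is similar to an element of $\mathcal T_f$.

\begin{lemma}\label{word}
Let $\Omega,\Omega'$ be Bruhat sets, let $\nu_0,\dots,\nu_k$ be nonsingular monomial matrices, and let $1\le j\le k$. The set of all $(b_1,\dots,b_k)$ with $b_j\in\Omega$, $b_i\in U$ for $i\ne j$, and
\[
\nu_0b_1\nu_1b_2\cdots b_k\nu_k\in\Omega'
\]
is parametrizable.
\end{lemma}

\pf It suffices to parametrize the tuples with $b\in\Omega$, $g_i\in U\nu_iU$ and
\begin{equation}\label{gform}
g_0\cdots g_{j-1}\,b\,g_j\cdots g_k\in\Omega'.
\end{equation}
Indeed, write $g_i=u_i\nu_iu_i'$ as in (B). Then $b_j=u_{j-1}'bu_j$ and $b_i=u_{i-1}'u_i$ for $i\ne j$ define a regular map onto the required set. By the last part of (B), we may assume in (\ref{gform}) that each $\nu_i$ is diagonal or is one of $s_1,s_2,\dots$.

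We claim that the set of all tuples $(b,g_0,\dots,g_k)$, before (\ref{gform}) is imposed, is a finite union of images of regular maps on spaces $(\CC^*)^c\times\CC^d$, on each of which the product has the form $u\mu u'$. Here $u$ and $u'$ are regular functions with values in $U$. The matrix $\mu$ is monomial with fixed nonzero positions, and each nonzero entry is a constant times a Laurent monomial in the coordinates of $(\CC^*)^c$.

For the single factor $b$ this is the definition of a Bruhat set. We attach the other factors one at a time. Transposition in the anti-diagonal reverses products and preserves $U$, so it is enough to attach a factor $g\in U\nu U$ on the right of $u\mu u'$. If $\nu$ is diagonal, write $g=u'^{-1}\nu u''$ with a new parameter $u''\in U$. If $\nu=s_i$, write
\[
g=u'^{-1}(I+zE_{i,i+1})s_iu''
\]
with new parameters $z\in\CC$ and $u''\in U$, where $E_{i,i+1}$ is a matrix unit. We treat $z=0$ and $z\in\CC^*$ as separate pieces.

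Let columns $i$ and $i+1$ of $\mu$ be $\alpha e_p$ and $\beta e_q$, where $\alpha$ or $\beta$ may be zero. The same columns of $\mu(I+zE_{i,i+1})s_i$ are $z\alpha e_p+\beta e_q$ and $\alpha e_p$. There are three cases.

(i) If $z\alpha=0$, this matrix is $\mu s_i$.

(ii) If $z\alpha\beta\ne0$ and $p<q$, subtracting $z\alpha/\beta$ times row $q$ from row $p$ gives $\mu s_i$.

(iii) If $z\alpha\ne0$, and $\beta=0$ or $p>q$, subtract $1/z$ times column $i$ from column $i+1$. If $\beta\ne0$, also subtract $\beta/(z\alpha)$ times row $p$ from row $q$. The result is $\mu$ with its two columns replaced by $z\alpha e_p$ and $-z^{-1}\beta e_q$.

All these operations are multiplications by elements of $U$ that depend regularly on the parameters. This proves the claim.

By the uniqueness in (B), condition (\ref{gform}) says that $\mu$ lies in one of the sets $\Theta$ that define $\Omega'$. For each $\Theta$ this is either impossible or a system of equations that give prescribed values to some Laurent monomials. The solution set of such a system in $(\CC^*)^c$ is empty or a finite union of translates of a subtorus, and so is parametrizable. \epf

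We now apply the lemma to two problems with prescribed eigenvalues. They will correspond to the nonsingular and the nilpotent part of $AXA$.

\begin{proposition}\label{propA}
Let $g$ and $h$ be nonsingular diagonalizable matrices and let $f$ be a monic polynomial. The set of nonsingular $p$ with $\chi(pgp^{-1}h)=f$ is parametrizable.
\end{proposition}

\pf Let $\mathcal Z$ be the set of pairs $(g',h')$ with $g'$ similar to $g$, $h'$ similar to $h$, and $\chi(g'h')=f$. It suffices to parametrize $\mathcal Z$. For then Lemma \ref{closure} allows us to adjoin all nonsingular $p_1,p_2$ with $g'p_1=p_1g$ and $h'p_2=p_2h$, and the required matrices are the $p_2^{-1}p_1$.

Let $t_1,t_2$ be diagonal matrices similar to $g,h$, with equal entries adjacent. For the block partition defined by $t_i$, let $L_i\subset U$ consist of the block diagonal elements, and let $N_i\subset U$ consist of the elements with identity diagonal blocks. Then $U=L_iN_i=N_iL_i$, with unique and polynomial factorizations. Let $W_i$ be the set of permutation matrices that are increasing on each block, so that $wL_iw^{-1}\subset U$ for $w\in W_i$. All elements of $t_iN_i=N_it_i$ are similar to $t_i$. Conversely, by (B) every nonsingular matrix is a product $uwy$ with $u\in U$, $w\in W_i$ and $y$ block upper triangular. So every matrix similar to $t_i$ lies in some $uw\,t_iN_i\,w^{-1}u^{-1}$.

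Given a pair in $\mathcal Z$, conjugate it so that $g'h'\in\mathcal T_f$, and then by an element of $U$. We see that $\mathcal Z$ consists of the simultaneous conjugates of the pairs $(g_0,uh_0u^{-1})$, where
\[
g_0=w_1t_1n_1w_1^{-1},\quad h_0=w_2n_2t_2w_2^{-1},\quad w_i\in W_i,\ n_i\in N_i,\ u\in U,
\]
and $g_0uh_0\in\mathcal T_f$. For any $l_i\in L_i$, put $v_1=l_1n_1$ and $v_2=n_2l_2$. Then
\[
(w_1t_1)\,v_1\,w_1^{-1}\,u\,w_2\,v_2\,(t_2w_2^{-1})=(w_1l_1w_1^{-1})\,g_0uh_0\,(w_2l_2w_2^{-1}),
\]
and the two outer factors on the right lie in $U$. So the left side lies in $\mathcal T_f$ if and only if $g_0uh_0$ does. By Lemma \ref{word}, the triples $(v_1,u,v_2)\in U^3$ with this property form a parametrizable set. Hence so does $\mathcal Z$. \epf

\begin{proposition}\label{propB}
Let $a_0x_0a_0=x_0a_0x_0=0$ and let $f_1,f_2$ be monic polynomials. The set of pairs $(p,q)$ of nonsingular matrices with
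\[
\chi(pa_0q^{-1})=f_1,\qquad\chi(qx_0p^{-1})=f_2
\]
is parametrizable. The same holds if the second condition is omitted.
\end{proposition}

\pf The linear system $pa_0=aq$, $qx_0=xp$ for $(p,q)$ has constant rank as $(a,x)$ runs through the contragredient class of $(a_0,x_0)$. So it suffices to parametrize the pairs $(a,x)$ in this class that have the given characteristic polynomials.

By (C), the class consists of the pairs with $axa=xax=0$ for which the kernels of $a,xa,x,ax$ have given dimensions $k_1,k_2,l_1,l_2$. Let $V$ be the whole space and $V_k$ the span of $e_1,\dots,e_k$. Any two flags have a common adapted basis. Hence, after a simultaneous similarity, the four kernels are $V_{k_1},V_{k_2},wV_{l_1},wV_{l_2}$ for some permutation matrix $w$. In terms of inverse images, the pairs of the class that have these kernels are exactly those with
\[
\begin{array}{lll}
a^{-1}(0)=V_{k_1},&a^{-1}(wV_{l_1})=V_{k_2},&a^{-1}(wV_{l_2})=V,\\[2pt]
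x^{-1}(0)=wV_{l_1},&x^{-1}(V_{k_1})=wV_{l_2},&x^{-1}(V_{k_2})=V.
\end{array}
\]
The conditions on $a$ and $x$ are now independent. They say that $w^{-1}a\in\Omega_1$ and $xw\in\Omega_2$, where $\Omega_1$ and $\Omega_2$ are stable on both sides under nonsingular upper triangular matrices, and so are Bruhat sets.

By (B), the matrices with $\chi(a)=f_1$ are the matrices $a=u\nu b\nu^{-1}u^{-1}$ with $u\in U$, $b\in\mathcal T_{f_1}$ and $\nu$ a permutation matrix. The condition on $a$ becomes $w^{-1}u\nu b\nu^{-1}\in\Omega_1$, and Lemma \ref{word} applies. Similarly, for $x=u^{-1}\nu b\nu^{-1}u$ with $b\in\mathcal T_{f_2}$, the condition is $\nu b\nu^{-1}uw\in\Omega_2$. If $\chi(x)$ is not prescribed, then $x$ runs through the parametrizable set $\Omega_2w^{-1}$. \epf

\section{All Solutions for a Nonderogatory Matrix}

We first let both $A$ and $X$ vary. For a pair satisfying (\ref{yb}), put
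\[
\Delta=AXA=XAX,\qquad C=\Delta^2=(AX)^3.
\]

\begin{lemma}\label{finite}
The pair $(A,X)$ lies in $\mathcal E(\Delta)$, and $C$ commutes with $A$ and $X$. The eigenvalues of $C$ lie in a finite set that depends only on $\chi(A)$.
\end{lemma}

\pf We have $A\Delta=AXAX=\Delta X$ and $X\Delta=XAXA=\Delta A$, which gives the first two assertions. Let $W$ be the generalized eigenspace of $C$ for an eigenvalue $c\ne0$. The restrictions of $A$ and $X$ to $W$ are nonsingular, so by (\ref{yb}) they have the same determinant. Hence $c^{\dim W}=(\det A|_W)^6$, and $\det A|_W$ is a product of $\dim W$ eigenvalues of $A$. \epf

After a simultaneous similarity we may assume that $\Delta=\diag(\Delta_1,\Delta_0)$ is a Jordan matrix, with $\Delta_1$ nonsingular and $\Delta_0$ nilpotent. A {\em standard pair} for $\Delta$ is a pair
\[
A_0=\diag(D,E),\qquad X_0=\diag(D,F),
\]
in which $D$ is obtained by replacing each Jordan block of $\Delta_1$ with one of its three cube roots, and $E,F$ are monomial matrices with entries $0$ and $1$ such that $EFE=FEF=\Delta_0$. There are finitely many standard pairs for each $\Delta$.

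\begin{theorem}\label{normal}
Let $\Delta$ be a Jordan matrix as above. Then $AXA=XAX=\Delta$ if and only if
\[
A=(S+T)A_0(S-T)^{-1},\qquad X=(S-T)X_0(S+T)^{-1},
\]
where $(A_0,X_0)$ is a standard pair for $\Delta$, $S\Delta=\Delta S$, $T\Delta=-\Delta T$, and $S+T$ and $S-T$ are nonsingular.
\end{theorem}

\pf Write $P=S+T$ and $Q=S-T$, so that $(P,Q)\in\mathcal E(\Delta)$. The formulas give $AXA=P\Delta Q^{-1}=\Delta$ and $XAX=Q\Delta P^{-1}=\Delta$.

Conversely, $A$ and $X$ commute with $\Delta^2$, so they are block diagonal with respect to $\diag(\Delta_1,\Delta_0)$. We treat the two blocks separately.

Let $\Delta$ be nilpotent. Then $AX$ is nilpotent. By (C) there are nonsingular $P,Q$ such that $E=P^{-1}AQ$ and $F=Q^{-1}XP$ are monomial with entries $0$ and $1$. We have
\[
(EFE,FEF)=(P^{-1}\Delta Q,\;Q^{-1}\Delta P).
\]
Thus $(EFE,FEF)$ and $(\Delta,\Delta)$ are contragrediently equivalent. For both pairs the coordinate vectors already split into chains, and by (C) the chains can be matched. After permuting the columns of $P$ and those of $Q$, we therefore have $EFE=FEF=\Delta$. The displayed equality then says that $(P,Q)\in\mathcal E(\Delta)$.

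Let $\Delta$ be nonsingular. Choose a polynomial $G$ in $C$ with $G^6=C$, and put $y=G^{-2}AX$ and $\delta=G^{-3}\Delta$. These commute with $C$, and $y^3=\delta^2=I$. On the subspace of each Jordan block of $\Delta$, the matrix $C$ has a single Jordan block and $\delta=\pm I$. Splitting the eigenspaces of $y$ gives a second decomposition of the space into Jordan blocks of $C$. Some nonsingular $P$ commuting with $C$ carries the first decomposition to the second. So $y=Py_0P^{-1}$, where $y_0$ is scalar on each Jordan block of $\Delta$.

Put $D=Gy_0^2\delta$ and $Q=\Delta^{-1}P\Delta$. Then $D$ is a blockwise cube root of $\Delta$, $AX=PD^2P^{-1}$, and $(P,Q)\in\mathcal E(\Delta)$. Finally,
\[
A=(AX)^{-1}\Delta=PDQ^{-1},\qquad X=\Delta(AX)^{-1}=QDP^{-1}.
\]
\epf

\begin{theorem}\label{pairs}
For every monic polynomial $f$ of degree $n$, the set $\mathcal P_f$ of all pairs $(A,X)$ with $AXA=XAX$ and $\chi(A)=f$ is parametrizable.
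\end{theorem}

\pf By Lemma \ref{finite}, only finitely many Jordan forms of $AXA$ occur on $\mathcal P_f$. Since we may conjugate by an arbitrary nonsingular matrix afterwards, it suffices to treat the pairs for which $AXA$ is a fixed Jordan matrix $\Delta$. These pairs split along the generalized eigenspaces of $C=\Delta^2$, and $f$ has finitely many monic factors. So we may assume that $C$ has a single eigenvalue $c$. By Theorem \ref{normal}, it remains to fix a standard pair and to parametrize the invertible $(P,Q)\in\mathcal E(\Delta)$ with $\chi(PA_0Q^{-1})=f$.

Suppose that $c\ne0$. Then $P$ is any nonsingular matrix commuting with $C$, $Q=\Delta^{-1}P\Delta$, and $A=PD^{-2}P^{-1}\Delta$. Apply the last part of Lemma \ref{levi} to $N=C-cI$, and let $g_s,h_s$ be the maps induced by $D^{-2},\Delta$. Then
\begin{equation}\label{chi1}
\chi(A)=\prod_s\chi(p_sg_sp_s^{-1}h_s)^s.
\end{equation}
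Since $g_s^3=c^{-1}I$ and $h_s^2=cI$, the maps $g_s$ and $h_s$ are nonsingular and diagonalizable.

Suppose that $c=0$. In the algebra $\mathcal E(\Delta)$ we have $(A,X)=(P,Q)(A_0,X_0)(Q,P)^{-1}$. Apply Lemma \ref{levi} to $N=\Delta$, and let $a_s,x_s$ be the maps induced by $A_0,X_0$. Then
\begin{equation}\label{chi0}
\chi(A)=\prod_s\chi(p_sa_sq_s^{-1})^{\lceil s/2\rceil}\chi(q_sx_sp_s^{-1})^{\lfloor s/2\rfloor}.
\end{equation}
Since $\Delta$ induces zero on $M_s$, we have $a_sx_sa_s=x_sa_sx_s=0$.

In both cases, $\chi(A)=f$ holds exactly when the factors with positive exponent in (\ref{chi1}) or (\ref{chi0}) take one of finitely many lists of values. For each list, the admissible $p_s$, respectively $(p_s,q_s)$, form a parametrizable set by Proposition \ref{propA}, respectively Proposition \ref{propB}. By Lemma \ref{levi}, $P$ and $Q$ are nonsingular if and only if all the induced maps are. So the set we want is the inverse image of a parametrizable set under a surjective linear map. It is linearly isomorphic to the product of that set with the kernel, and hence is parametrizable. \epf

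We can now prove the first main result.

\begin{theorem}\label{main1}
Let $A$ be a nonderogatory complex matrix. Then the set of all solutions of $AXA=XAX$ is a finite union of rational families. In particular, each of its irreducible components is unirational.
\end{theorem}

\pf Put $K(A,v)=[v,Av,\dots,A^{n-1}v]$ and $f=\chi(A)$. Whenever $K(A,v)$ is nonsingular, it conjugates $A$ to the companion matrix of $f$. Since $A$ is nonderogatory, we can fix $v_0$ with $K(A,v_0)$ nonsingular. On the open subset of $\mathcal P_f\times\CC^n$ where $K(A',v)$ is nonsingular, consider the regular map
\[
(A',X',v)\mapsto WX'W^{-1},\qquad W=K(A,v_0)K(A',v)^{-1}.
\]
Since $WA'W^{-1}=A$, its values lie in $\Sol(A)$. Every $X\in\Sol(A)$ is the image of $(A,X,v_0)$. Now apply Theorem \ref{pairs} and Lemma \ref{closure}. \epf

\begin{remark}
The proofs are constructive. Given the eigenvalues of $A$, the families are produced by finite enumerations, Gaussian elimination and the extraction of roots of constants. They may overlap, and we do not claim that their number or their numbers of parameters are minimal.
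\end{remark}

\section{Matrices Whose Solutions Are Not Parametrizable}

Throughout this section $m\ge2$, $\ell=2m$, and $A=A_m$ is the matrix (\ref{Am}). We shall map an open subset of $\Sol(A)$ onto all but finitely many points of a curve, which we describe first.

Let $u_k=\sin((k+1)\phi)/\sin\phi$, a polynomial in $\cos\phi$. Then $u_\ell$ and $u_{\ell-2}$ are polynomials in $\xi=\cos2\phi$, of degrees $m$ and $m-1$. Their zeros are simple, and none is common to both because $\ell+1$ and $\ell-1$ are coprime. So
\[
R(\xi)=\frac{u_\ell}{u_{\ell-2}}=\cos2\phi+\sin2\phi\,\cot((\ell-1)\phi)
\]
is a rational function of degree $m$. Its poles are simple. They are $\infty$ and $\xi_j=\cos\frac{2\pi j}{\ell-1}$ for $j=1,\dots,m-1$. Let $\Gamma\subset\mathbb P^1\times\mathbb P^1$ be the curve
\begin{equation}\label{curve}
R(\xi_+)=2-R(\xi_-).
\end{equation}

\begin{lemma}\label{genus}
The curve $\Gamma$ is irreducible, and its geometric genus is at least $(m-2)^2+1$.
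\end{lemma}

\pf Differentiating the second expression for $R$ gives
\begin{equation}\label{ric}
2(1-\xi^2)R'=(\ell-1)R^2-2\ell\xi R+\ell+1.
\end{equation}
Let $\xi$ be a critical point with value $d$. Then $(\ell-1)d^2-2\ell\xi d+\ell+1=0$, so $d\ne0$ and $d$ determines $\xi$. Differentiating (\ref{ric}) gives $(1-\xi^2)R''(\xi)=-\ell d\ne0$. So the critical point is simple and $\xi\ne1$, which implies $d\ne1$. By the Riemann-Hurwitz formula, the set $\mathcal B$ of critical values has exactly $2m-2$ elements.

Comparing the terms of order $(\xi-\xi_j)^{-1}$ in (\ref{ric}), we find that the constant term of the Laurent series of $R$ at $\xi_j$ is $c_j=(\ell+2)\xi_j/(\ell-1)$. The function $RR''/R'$ has residue $d$ at a critical point with value $d$ and residue $-2c_j$ at $\xi_j$, and it is $O(\xi^{-2})$ at infinity. Since $\sum_j\xi_j=-1/2$,
\[
\sum_{d\in\mathcal B}d=2\sum_jc_j=-\frac{\ell+2}{\ell-1}<0.
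\]
Hence $\mathcal B\ne2-\mathcal B$. The involution $d\mapsto2-d$ acts on $\mathcal B\cap(2-\mathcal B)$ without fixed points, so this set has at most $2m-4$ elements.

In local coordinates, (\ref{curve}) reads $s^e=t^{e'}$ with $e,e'\in\{1,2\}$. So $\Gamma$ is smooth except for one ordinary node over each point of $\mathcal B\cap(2-\mathcal B)$. It has bidegree $(m,m)$. On each component $\xi_+$ and $\xi_-$ have the same degree, by (\ref{curve}). If $\Gamma$ were reducible, it would therefore be a union of curves of bidegrees $(k,k)$ and $(m-k,m-k)$, meeting in $2k(m-k)\ge2m-2$ nodes. So $\Gamma$ is irreducible, and its genus is at least $(m-1)^2-(2m-4)$. \epf

Next we study a nilpotent matrix of Jordan type $(\ell,\ell)$ that commutes with one of type $(\ell+1,\ell-1)$. Britnell and Wildon \cite{bw} found that, over finite fields, the existence of such a pair depends on the field. Let $\OO=\CC[[z]]$ and
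\[
L=\OO\oplus z\OO,\qquad M=L/(z^{\ell+1}\OO\oplus z^\ell\OO).
\]
Multiplication by $z$ on $M$ has type $(\ell+1,\ell-1)$. The $\OO$-linear endomorphisms of $M$ are given by the $2\times2$ matrices over $\OO$ that are diagonal at $z=0$. Such a matrix acts as zero if and only if it lies in
\begin{equation}\label{ideal}
\begin{bmatrix}z^{\ell+1}\OO&z^\ell\OO\\ z^\ell\OO&z^{\ell-1}\OO\end{bmatrix}.
\end{equation}
Since $\ell\ge4$, the matrix of an endomorphism is well defined modulo $z^2$. A nilpotent endomorphism has the form $H=zg+O(z^2)$ with a constant matrix $g$, which we call its {\em leading matrix}. An automorphism of $M$ conjugates $g$ by a diagonal matrix, and so does not change $g_{11}$, $g_{22}$ or $\det g$. If $\det g\ne0$, we put
\[
\xi(g)=\frac{(\tr g)^2}{2\det g}-1.
\]

\begin{lemma}\label{block}
{\em (i)} If $H=zg+O(z^2)$ has type $(\ell,\ell)$ on $M$, $g_{11}=1$ and $\det g\ne0$, then $g_{22}=R(\xi(g))$.

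{\em (ii)} For all but finitely many $\xi\in\CC$ there is a nonsingular $g$ with $g_{11}=1$, $g_{22}=R(\xi)$ and $\xi(g)=\xi$, such that every $H=zg+O(z^2)$ has type $(\ell,\ell)$ on $M$.
\end{lemma}

\pf Let $g_{11}=1$ and $\det g\ne0$. The cokernel of $H$ on $M$ is a quotient of $L/HL$, which has dimension $2$ because $\det H$ has a double zero. So $H$ has at most two Jordan blocks, and it has type $(\ell,\ell)$ if and only if $H^\ell$ acts as zero. By (\ref{ideal}) this means $(g^\ell)_{11}=0$.

Write the eigenvalues of $g$ as $\kappa e^{\pm i\phi}$, so that $\xi(g)=\cos2\phi$. By the Cayley-Hamilton theorem, $g^\ell=\kappa^{\ell-1}u_{\ell-1}g-\kappa^\ell u_{\ell-2}I$. The condition is therefore $u_{\ell-1}=\kappa u_{\ell-2}$. Consecutive $u_k$ have no common zero, so it implies $u_{\ell-2}\ne0$ and
\[
g_{22}=2\kappa\cos\phi-1=\frac{2u_{\ell-1}\cos\phi-u_{\ell-2}}{u_{\ell-2}}=\frac{u_\ell}{u_{\ell-2}}.
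\]
This proves (i). For (ii), let $\xi=\cos2\phi$ with $u_{\ell-1}u_{\ell-2}\ne0$, and put $\kappa=u_{\ell-1}/u_{\ell-2}$ and $d=R(\xi)$. The matrix $g=\left[\begin{smallmatrix}1&d-\kappa^2\\1&d\end{smallmatrix}\right]$ has eigenvalues $\kappa e^{\pm i\phi}$ and satisfies the condition. \epf

We return to (\ref{yb}). Let $V_\pm$ be the generalized eigenspaces of $A$ for $\pm1$, and write $A=\pm\exp H_\pm$ on $V_\pm$, where $H_\pm$ is nilpotent of type $(\ell,\ell)$. By Lemma \ref{finite}, $\chi(AX)$ takes finitely many values on $\Sol(A)$. So the condition
\begin{equation}\label{chiY}
\chi(AX)=(t-1)^{2\ell+2}(t^2+t+1)^{\ell-1}
\end{equation}
defines a subset of $\Sol(A)$ that is both open and closed. On this subset $C=(AX)^3$ is unipotent. The nilpotent matrix $Z=\frac16\log C$ depends polynomially on $X$ and commutes with $A$ and $X$. Let $Z_\pm$ be its restriction to $V_\pm$. The conditions (\ref{chiY}), $\dim\ker Z_\pm\le2$ and $Z_\pm^\ell\ne0$ define an open subset $\mathcal U_0$ of $\Sol(A)$.

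\begin{lemma}\label{type}
On $\mathcal U_0$, both $Z_+$ and $Z_-$ have Jordan type $(\ell+1,\ell-1)$.
\end{lemma}

\pf Since $Z_\pm$ commutes with $H_\pm$, it is a nilpotent $2\times2$ matrix over $\CC[x]/(x^\ell)$, where $x$ acts as $H_\pm$. Its trace is divisible by $x$. If $\dim\ker Z_\pm=2$, the Smith form shows that its determinant is divisible by $x^2$. The Cayley-Hamilton theorem and induction then show that $Z_\pm^k$ is divisible by $x^{k-1}$. So $Z_\pm^{\ell+1}=0$, and the type is $(\ell+1,\ell-1)$.

If $Z_+$ or $Z_-$ had a single block, then $Z$ would have type $(2\ell,2\ell)$ or $(2\ell,\ell+1,\ell-1)$. By Lemma \ref{levi}, $\chi(AX)$ would be a product of powers of linear factors with these exponents. But by (\ref{chiY}) it has three distinct roots, of multiplicities $2\ell+2$, $\ell-1$ and $\ell-1$. \epf

For $X\in\mathcal U_0$ we may thus identify $V_\pm$ with $M$ so that $Z$ acts as $z$. Let $g_\pm$ be the leading matrix of $H_\pm$. The identifications are the nonsingular solutions of a linear system of constant rank, so they can be chosen to depend regularly on $X$ near any point. The diagonal entries and the determinant of $g_\pm$ do not depend on the choice, and hence are regular functions on $\mathcal U_0$. Let $\mathcal U\subset\mathcal U_0$ be the open subset where $\det g_+\det g_-\ne0$, and define a regular map on $\mathcal U$ by
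\[
\Phi(X)=(\xi(g_+),\xi(g_-)).
\]

\begin{proposition}\label{image}
The set $\Phi(\mathcal U)$ is contained in $\Gamma$ and contains all but finitely many of its points.
\end{proposition}

\pf Order the four summands of $M\oplus M=V_+\oplus V_-$ so that the two of length $\ell+1$ come first, with $+$ before $-$ in each pair. The endomorphisms commuting with $z$ are then given by the $4\times4$ matrices over $\OO$ whose off-diagonal $2\times2$ blocks vanish at $z=0$. The two diagonal blocks, taken modulo $z^2$, define algebra homomorphisms $\rho_1$ and $\rho_2$.

Let $X\in\mathcal U$ and $Y=AX$. By Lemma \ref{levi}, each eigenvalue of $\rho_1(Y)$ at $z=0$ is an eigenvalue of $Y$ of multiplicity at least $\ell+1$, so it equals $1$. Thus $e^{-2z}\rho_1(Y)$ is unipotent. Its cube is $I$, so it equals $I$. Since $A=Y^{-1}\Delta$ and $\Delta^2=e^{6z}I$, we get $\rho_1(A)^2=e^{2z}I$. This means that $(g_\pm)_{11}=1$.

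Next put $d_\pm=(g_\pm)_{22}$, so that $\rho_2(A)=\diag(1+d_+z,\,-1-d_-z)$. By (\ref{yb}), $\det\rho_2(A)=\det\rho_2(X)$. Hence
\[
1+6(d_++d_-)z=(\det\rho_2(A))^6=\det\rho_2(C)=1+12z
\]
modulo $z^2$, and $d_++d_-=2$. By Lemma \ref{block} (i), $\Phi(X)\in\Gamma$.

Conversely, for all but finitely many $(\xi_+,\xi_-)\in\Gamma$, Lemma \ref{block} (ii) provides matrices $g_\pm$ with $\xi(g_\pm)=\xi_\pm$, $(g_\pm)_{11}=1$ and $(g_\pm)_{22}=1\pm\tau$ for some $\tau$. Let $g$ be their direct sum, written in the above order. Let $r_0$ be the rotation of the plane through $2\pi/3$, and put
\[
\sigma_0=\diag(1,-1),\qquad\sigma=\diag(\sigma_0,\sigma_0),\qquad r=\diag(I_2,r_0).
\]
Then $r^3=(r\sigma)^2=I$ and $g\sigma=\sigma g$. The diagonal blocks of $k=g-I$ are $0$ and $\tau\sigma_0$. Since $I+r_0+r_0^2=0$ and $r_0^{-1}\sigma_0=\sigma_0r_0$, we have $k+r^{-1}kr+r^{-2}kr^2=0$. So $h=(2k+r^{-1}kr)/3$ satisfies $h-r^{-1}hr=k$. Define matrices over $\OO$ by
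\[
Y'=e^{2z}e^{zh}re^{-zh},\quad\Delta'=e^{3z}r\sigma,\quad A'=Y'^{-1}\Delta',\quad X'=\Delta'Y'^{-1}.
\]
From $Y'^3=\Delta'^2=e^{6z}I$ we get $A'X'=Y'$ and $A'X'A'=X'A'X'=\Delta'$. Moreover,
\[
A'=e^ze^{zh}r^{-1}e^{-zh}r\sigma=(I+zg)\sigma+O(z^2).
\]

Hence $H'=\frac12\log A'^2=zg+O(z^2)$, and $\sigma'=A'e^{-H'}=\sigma+O(z^2)$ is an involution commuting with $H'$. The matrix $W=(I+\sigma'\sigma)/2=I+O(z^2)$ satisfies $\sigma'W=W\sigma$. After conjugating $A'$ and $X'$ by $W$, we therefore have $A'=\sigma e^{H'}$, where $H'=zg+O(z^2)$ commutes with $\sigma$.

All these matrices are block diagonal at $z=0$, so they act on $M\oplus M$. By Lemma \ref{block} (ii), the operator $A'$ is similar to $A$, and a similarity carries $X'$ to some $X\in\Sol(A)$. Since $Y'=r$ at $z=0$, Lemma \ref{levi} gives (\ref{chiY}). The matrix $Z$ of this solution corresponds to $z$. So $X\in\mathcal U$ and $\Phi(X)=(\xi_+,\xi_-)$. \epf

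This gives the second main result.

\begin{theorem}\label{main2}
Let $m\ge2$ and let $A_m$ be given by {\em (\ref{Am})}. Then $\Sol(A_m)$ has an irreducible component with a dominant rational map onto an irreducible curve of geometric genus at least $(m-2)^2+1$. This component is not unirational, and $\Sol(A_m)$ is not a union of finitely or countably many rational families.
\end{theorem}

\pf By Proposition \ref{image}, $\Phi$ is nonconstant on some irreducible component of $\mathcal U$. As $\mathcal U$ is open, the closure of this component is an irreducible component of $\Sol(A_m)$. The first assertion now follows from Lemma \ref{genus}.

Every rational map from $\CC^d$ to a curve of positive genus is constant, as one sees by restricting it to lines. So the component is not unirational. For the same reason, if $\varphi(O)\subset\Sol(A_m)$ is a rational family, then $\Phi\circ\varphi$ is constant on the open set $\varphi^{-1}(\mathcal U)$. Thus each family accounts for at most one point of the uncountable set $\Phi(\mathcal U)$. \epf

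\section{Examples}

The first two examples illustrate Section 3, and the third is the smallest case of Theorem \ref{main2}.

\begin{example}
Let $D=\diag(\alpha,\beta)$ with $\alpha^3=-\beta^3\ne0$ and $\alpha\ne-\beta$. The matrices that anti-commute with $\Delta=D^3$ are $T=\left[\begin{smallmatrix}0&u\\v&0\end{smallmatrix}\right]$. With $S=I$ and $uv\ne1$, Theorem \ref{normal} gives
\[
A=\frac1{1-uv}\begin{bmatrix}\alpha+\beta uv&(\alpha+\beta)u\\(\alpha+\beta)v&\beta+\alpha uv\end{bmatrix},
\]
and $X$ is obtained by changing the signs of $u$ and $v$. Here $\det A=\alpha\beta$ and $\tr A=(\alpha+\beta)(1+uv)/(1-uv)$. So prescribing $\chi(A)$ prescribes the monomial $uv$, as in the last step of Lemma \ref{word}.
\end{example}

\begin{example}
Let $J=J_n(0)$ with $n\ge3$. Choose the first three rows of two upper triangular matrices $P=[p_{ij}]$ and $Q=[q_{ij}]$ freely, with nonzero diagonal entries. Complete them by the rules $p_{i+3,j+3}=q_{ij}$ and $q_{i+3,j+3}=p_{ij}$. Then $(P,Q)\in\mathcal E(J^3)$, so $A'=PJQ^{-1}$ and $X'=QJP^{-1}$ satisfy (\ref{yb}). The matrix $K=[A'^{\,n-1}e_n,\dots,A'e_n,e_n]$ is nonsingular and $K^{-1}A'K=J$. Hence
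\[
X=K^{-1}QJP^{-1}K
\]
is one rational family of solutions of $JXJ=XJX$.
\end{example}

\begin{example}
For $m=2$, the matrix $A_2=\diag[J_4(1),J_4(1),J_4(-1),J_4(-1)]$ is $16\times16$. With $y=2\xi+1$ we have $R=y-1-y^{-1}$, so $\Gamma$ is the curve
\[
y_+-y_+^{-1}+y_--y_-^{-1}=4.
\]
Put $\tau=y_+-y_+^{-1}-2$ and $\eta=(y_++y_+^{-1})(y_-+y_-^{-1})$. Then
\[
\eta^2=[(2+\tau)^2+4][(2-\tau)^2+4]=\tau^4+64.
\]
So a component of $\Sol(A_2)$ maps dominantly onto this elliptic curve. By contrast, the only anti-commuting solution for $A_2$ is zero \cite[Theorem 3.3]{azdh}.
\end{example}

\section{Conclusions}

We have shown that all pairs satisfying (\ref{yb}) arise, up to similarity, from standard pairs through the matrices that commute and anti-commute with $AXA$. For every nonderogatory $A$ this leads to finitely many rational formulas that give all solutions. For general $A$ no such formulas exist, and curves of arbitrarily large genus occur already with two eigenvalues and two Jordan blocks for each.

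Our results do not decide which derogatory matrices have a parametrizable solution set. Two natural classes for which we leave the question open are the diagonalizable matrices with repeated eigenvalues and the nilpotent matrices with several Jordan blocks.

\end{document}
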